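# A WIDTH-INDEPENDENT ALGORITHM FOR THE ASYMMETRIC TRAFFIC ASSIGNMENT PROBLEM WITH MONOTONE, NONDECREASING COSTS OF BOUNDED ELASTICITY

Claude

*Autonomous unpublished manuscript*

The traffic equilibrium problem is studied for positive link costs of elasticity at most $d$, whose Jacobian is positive semidefinite and entrywise nonnegative but need not be symmetric. We show that successive averaging of logit loadings, with a cap on the step of each commodity, reaches relative gap $\varepsilon$ in a number of iterations polynomial in $d$, $1/\varepsilon$, $\ln M$ and $\ln\kappa$. Here $M$ bounds the number of routes per commodity, and $\kappa$ is the ratio of the initial to the least total cost. The network, the number of commodities and the cost coefficients play no other role. When externalities are bounded, the dependence on $\varepsilon$ is $\varepsilon^{-2}$ up to logarithms. Methods that access the costs only through evaluations cannot avoid a polynomial dependence on $1/\varepsilon$ or on $\ln M$.

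*Key words:* Variational Inequality, Gap Function, Asymmetric Traffic Assignment, Successive Averages, Complexity.

## 1. Introduction

When the cost of a link depends on the flows on other links, a user equilibrium does not in general minimize a potential, and it is computed as the solution of a variational inequality (Dafermos [3], Smith [15]). Marcotte [11] showed that, for monotone costs, the gap function can replace the missing potential in a descent method intended for large networks. His estimates, like those of later gradient-type methods, involve Lipschitz constants and the diameter of the feasible set. A single link of small capacity can make them arbitrarily poor. For problems with a potential there are *width-independent* methods, in which such data appear at most through logarithms [1, 5, 9].

In this paper we obtain a width-independent method without a potential. We assume that the costs are positive, that their Jacobian is positive semidefinite and entrywise nonnegative, and that their elasticity is at most $d$. Let $M$ bound the number of routes of each commodity, let $\kappa$ be the ratio of the initial to the least total cost, and let $L=\ln(3M\kappa/\varepsilon)$. The method reaches relative gap $\varepsilon$ in
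$$O\big(b\,d^3L^3/\varepsilon^2\big)$$
iterations if the marginal external cost of each link is at most $b$ times its private cost ($b\ge d$), and in $O(d^7L^3/\varepsilon^5)$ iterations without this condition (Theorem 1). An iteration uses one cost evaluation and one logit loading per commodity. Neither strict monotonicity nor weak asymmetry is required. To our knowledge, no bound of this kind was previously available for nonintegrable costs.

We first state the assumptions and establish the matrix inequality on which the analysis rests. We then give the algorithm and its convergence proof, followed by two lower bounds (Theorem 2) and by the implementation on networks.

## 2. Problem formulation. Assumptions. Earlier algorithms

Consider $n$ links and $K$ commodities. A route of commodity $k$ is identified with the link-flow vector obtained by sending the whole demand of $k$ along it. Thus commodity $k$ is described by a nonempty family $P_k$ of at most $M$ nonzero vectors of $\mathbb R^n_+$, repetitions being allowed. The feasible link flows form the set
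$$\Phi=\Big\{\sum_{k=1}^K x^k \;\Big|\; x^k\in\operatorname{Co}P_k\Big\}.$$
The cost mapping $F$ is continuously differentiable near $\Phi$, with Jacobian $J_{aj}(x)=\partial F_a/\partial x_j$. An equilibrium is a vector $x^*\in\Phi$ such that
$$(x^*-y)^TF(x^*)\le0\quad\text{for all } y\in\Phi. \tag{1}$$
Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors are taken componentwise.

**Definition 1.** Let $1\le d<\infty$ and $d\le b\le\infty$. The mapping $F$ is *$(d,b)$-admissible* if, at every $x\in\Phi$, we have $F(x)>0$ and:

1. $u^TJ(x)u\ge0$ for all $u\in\mathbb R^n$ (monotonicity);
2. all entries of $J(x)$ are nonnegative (nondecreasing costs);
3. $J(x)x\le dF(x)$ (bounded elasticity);
4. $J(x)^Tx\le bF(x)$ (bounded externalities).

Condition 4 is void when $b=\infty$, and follows from condition 3 when $J$ is symmetric. Polynomials of degree at most $d$ with nonnegative coefficients satisfy conditions 2 and 3. Condition 1 is imposed in all directions, so it is stronger than monotonicity on $\Phi$ when $\Phi$ has empty interior.

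**Definition 2.** The *gap function* is
$$g(x)=\max_{y\in\Phi}(x-y)^TF(x)=x^TF(x)-\sum_k\min_{p\in P_k}p^TF(x). \tag{2}$$
A flow $x\in\Phi$ is an *$\varepsilon$-equilibrium*, $0<\varepsilon\le1$, if $g(x)\le\varepsilon\,x^TF(x)$.

This is the usual relative gap criterion. Let $\bar x^k$ be the arithmetic mean of the family $P_k$, and let $\bar x=\sum_k\bar x^k$. We define $\kappa$ and fix a number $L$ by
$$\kappa=\frac{\bar x^TF(\bar x)}{\min_{x\in\Phi}x^TF(x)},\qquad L\ge\ln\frac{3M\kappa}{\varepsilon}. \tag{3}$$

Several methods are known to converge for monotone problems. Besides gap descent [11], they include the mirror-prox method (Nemirovski [12]), averaging of exact best responses (Hough [8], Harks [6]), and averaging of smoothed best responses (Chen and Mazumdar [2]). The available rates depend on the scale of the costs or on the geometry of $\Phi$. For example, take unit demand and two parallel links with costs $1+(x_1/u)^4$ and $2$, where $u<1/2$. The equilibrium cost is $2$ and the Lipschitz constant is $4u^{-4}$, whereas $\ln\kappa=O(\ln(1/u))$. The ellipsoid method (Lüthi [10]) is insensitive to such data, but its iteration count is polynomial in the dimension.

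Width-independent algorithms go back to Luby and Nisan [9], for positive linear programs. Fischer, Räcke and Vöcking [5] identified elasticity as the parameter that governs rerouting with separable costs. Awerbuch and Khandekar [1] limited the relative growth of link flows in multicommodity routing. These analyses are based on potential functions of an underlying optimization problem.

Our algorithm combines such a growth limit with the successive averages of Sheffi and Powell [14] and the logit loading of Dial [4]. Hofbauer and Sandholm [7] used the smoothed gap as a Lyapunov function for logit dynamics in continuous time. Their argument and that of [11] move all commodities by the same fraction of their flow, whereas a growth limit forces different fractions. The main work below is to control the resulting error.

## 3. Properties of the Jacobian and of the smoothed gap function

The first result is the key to the analysis. In part 3, a flow $x$ moves towards $z$. The part of the cost increase that exceeds a fixed relative rate $A$ is bounded by the monotonicity term $D$, which is discarded in the descent argument of [11].

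**Proposition 1.** Let $B$ be a positive semidefinite matrix, not necessarily symmetric, with nonnegative entries. Let $x,z,c\ge0$ satisfy $Bx\le2dc$, and let $A>0$. Set
$$w=z-x,\qquad D=w^TBw,\qquad C=c^Tx,\qquad \xi=(Bw-Ac)_+.$$
Then:

1. $(x+z)^T|Bw|\le2D+16dC$.
2. $\xi^Tz\le2D+4dC$ and $\xi^Tx\le(2d/A)(2D+4dC)$.
3. If $B^Tx\le2bc$, $b\ge d$ and $A\ge18b$, then $\xi^Tz\le D$ and $\xi^Tx\le D/8$.

**Proof.** Write $\|u\|=(u^TBu)^{1/2}$. This is a seminorm, and $u^T(B+B^T)v\le2\|u\|\|v\|$. We have $\|x\|^2\le2dC$ and $\|w\|^2=D$. Since $|w|\le x+z$,
$$(x+z)^T|Bw|\le\|x+z\|^2=\|2x+w\|^2\le16dC+2D,$$
which is part 1.

Let $u$ and $v$ be obtained from $x$ and $z$, respectively, by setting to zero the components at which $\xi$ vanishes. Then
$$\xi^Tx=u^TBw-Ac^Tu,\qquad \xi^Tz=v^TBw-Ac^Tv,\qquad \|u\|^2\le u^TBx\le2d\,c^Tu.$$

For part 2, note that $\|z\|^2\le2D+4dC$. Since $\xi\le Bz$, we have $\xi^Tz\le\|z\|^2$. Nonnegativity of $B$ also gives
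$$u^TBw\le u^T(B+B^T)z\le\frac A{2d}\|u\|^2+\frac{2d}A\|z\|^2\le Ac^Tu+\frac{2d}A\|z\|^2.$$

For part 3, every vector $q\ge0$ satisfies
$$q^TBw=q^T(B+B^T)w-z^TBq+x^TBq\le2\|q\|\sqrt D-z^TBq+2b\,c^Tq.$$
For $q=v$ we have $z^TBv\ge\|v\|^2$, so $v^TBw\le D+2b\,c^Tv$. For $q=u$ we obtain
$$u^TBw\le D/8+8\|u\|^2+2b\,c^Tu\le D/8+18b\,c^Tu.\qquad\square$$

**Definition 3.** For link costs $c$ and a temperature $\theta>0$, the *smoothed least cost* and the *logit probabilities* of commodity $k$ are
$$H_k(c,\theta)=-\theta\ln\sum_{p\in P_k}e^{-c^Tp/\theta},\qquad \pi_k(p)=\exp\frac{H_k(c,\theta)-c^Tp}{\theta}. \tag{4}$$
Its *logit loading* is $y^k=\sum_p\pi_k(p)\,p$.

**Proposition 2.** Let $\psi(X)=e^{-X}-1+X$, and omit the index $k$.

1. $\min_pc^Tp-\theta\ln M\le H(c,\theta)\le\min_pc^Tp$, and $c^Ty\le H(c,\theta)+\theta\ln M$.
2. $|H(c,\theta')-H(c,\theta)|\le|\theta'-\theta|\ln M$.
3. If $c'\ge(1-\tau)c$ with $0\le\tau<1$, then $H(c',\theta)-H(c,\theta)\ge-\tau\,(H(c,\theta)+\theta\ln M)$.
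4. For every vector $\delta$,
$$0\le\delta^Ty-[H(c+\delta,\theta)-H(c,\theta)]\le\theta\sum_p\pi(p)\,\psi(\delta^Tp/\theta).$$

**Proof.** Let $E\in[0,\ln M]$ be the entropy of $\pi$. Then $c^Ty=H+\theta E$ and $\partial H/\partial\theta=-E$. Together with (4), this gives parts 1 and 2.

The function $H$ is nondecreasing in $c$, and $H((1-\tau)c,\theta)=(1-\tau)H(c,\theta/(1-\tau))$. Part 3 therefore follows from part 2.

With $X_p=\delta^Tp/\theta$, the middle term in part 4 equals
$$\theta\Big[\sum_p\pi(p)X_p+\ln\sum_p\pi(p)e^{-X_p}\Big].$$
The two bounds follow from Jensen's inequality and from $\ln s\le s-1$. $\square$

## 4. A descent algorithm with capped steps

The algorithm has three parameters $\beta$, $r$ and $t$. Each commodity takes a temperature proportional to its current cost. It then moves towards its logit loading, subject to the restriction that none of its link flows grows by a factor greater than $1+r$.

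**Algorithm A.** Let $x^k=\bar x^k$ for all $k$.

1. $x\leftarrow\sum_kx^k$ and $c\leftarrow F(x)$. If $g(x)\le\varepsilon\,c^Tx$, STOP.
2. For each $k$, set $\theta_k\leftarrow c^Tx^k/\beta$, and let $y^k$ be the logit loading for $(c,\theta_k)$.
3. For each $k$, set $R_k\leftarrow\max\{y^k_a/x^k_a\mid x^k_a>0\}$ and $t_k\leftarrow\min\{t,\,r/R_k\}$.
4. For each $k$, set $x^k\leftarrow x^k+t_k(y^k-x^k)$. Go to 1.

Assume that $F$ is $(d,b)$-admissible, and define
$$(\alpha,A)=\begin{cases}(1,\ 18b)&\text{if } b\le d^4/\varepsilon^3,\\[2pt] \big(\varepsilon/(16d),\ 256d^2/\varepsilon\big)&\text{otherwise,}\end{cases} \tag{5}$$
$$\beta=\frac{10^3dL}{\varepsilon},\qquad r=\frac{\alpha}{100\beta d},\qquad t=\frac{\alpha r}{10^3\beta A},\qquad N=\Big\lceil\frac{2L}t\Big\rceil. \tag{6}$$
The numerical constants are chosen for ease of verification and are not meant for practical use. They imply
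$$A\ge18d,\qquad dr\le10^{-5},\qquad t=\frac{dr^2}{10A}\le\frac{r^2}{180},\qquad At\beta=\frac{\alpha r}{10^3}\le\frac L\beta,\qquad e^{-\beta/2}\le t. \tag{7}$$
For the last inequality, observe that $\beta\ge10^3$, $A\le\beta^4$ and $1/\alpha\le\beta$. Hence $1/t=10^5\beta^2dA/\alpha^2\le\beta^{11}$.

At any iterate, write
$$C_k=c^Tx^k,\quad C=\sum_kC_k,\quad H_k=H_k(c,\theta_k),\quad V_k=C_k-H_k,\quad V=\sum_kV_k.$$
The quantity $V$ is the smoothed gap. By part 1 of Proposition 2,
$$g(x)\le V,\qquad 0\le V_k\le2C_k,\qquad c^Ty^k\le H_k+\theta_kL\le2C_k. \tag{8}$$
Our merit function adds to $V$ a charge for the commodities whose step is capped or nearly capped:
$$U=V+\mu\sum_kC_k\rho_k,\qquad \rho_k=\Big(\ln\frac{2tR_k}r\Big)_+,\qquad \mu=\frac{16At}r. \tag{9}$$

Since $(1-t)^N\ge e^{-3L}$ and $M\le e^L$, the iterates numbered $0,\dots,N$ satisfy
$$y^k\le\sum_{p\in P_k}p\le e^L\bar x^k\le e^{4L}x^k,\qquad\text{and hence}\qquad\rho_k\le4L. \tag{10}$$

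In Lemmas 1–4 we fix one of the first $N$ updates. A prime marks a quantity evaluated at the next iterate. Set
$$\sigma_k=t_k/t,\qquad z^k=\sigma_ky^k+(1-\sigma_k)x^k,\qquad z=\sum_kz^k,\qquad w=z-x,$$
so that $x'=x+tw$. Let $I=\{k\mid\sigma_k<1\}$ be the set of capped commodities. We also define
$$B=\int_0^1J(x+stw)\,ds,\qquad \delta=c'-c=tBw,$$
$$D=w^TBw,\qquad \xi=(Bw-Ac)_+,\qquad Q=D+\varepsilon C/4.$$

**Lemma 1.** We have
$$-2dt\,c\le\delta\le2dr\,c,\qquad |\delta|\le t(Ac+\xi), \tag{11}$$
$$(x+z)^T|\delta|\le64dtQ/\varepsilon,\qquad \xi^Tx\le Q/8,\qquad \alpha\,\xi^Tz\le Q, \tag{12}$$
$$C_k'\le2C_k,\qquad |C_k'-C_k|\le2|\delta|^Tx^k+tC_k\le3AtC_k+2t\,\xi^Tx^k. \tag{13}$$

**Proof.** Step 3 ensures that $(1-t)x^k\le x'^k\le(1+r)x^k$. For $0\le s\le1$, the point $x_s=x+stw$ lies in $\Phi$ and satisfies $x_s\ge(1-t)x$. Therefore
$$J(x_s)x\le\frac{d\,F(x_s)}{1-t},\qquad \frac{\partial}{\partial s}F(x_s)\le rJ(x_s)x\le\frac{dr\,F(x_s)}{1-t}.$$
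It follows that $F(x_s)\le e^{dr/(1-t)}c$, and then from (7) that $Bx\le2dc$. In the same way, $B^Tx\le2bc$ when $b$ is finite.

Now $-tx\le tw\le rx$ gives the first part of (11). The second part follows from the definition of $\xi$ and from $A\ge2d$.

Part 1 of Proposition 1 gives the first inequality in (12). In the first case of (5), the other two follow from part 3. In the second case they follow from part 2, because $2D+4dC\le Q/\alpha$ and $2d/A=\alpha/8$.

Finally, $C_k'\le(1+2dr)(1+r)C_k$ and
$$C_k'-C_k=\delta^Tx'^k+t_k\,c^T(y^k-x^k).$$
Here $x'^k\le2x^k$, and $|c^T(y^k-x^k)|\le C_k$ by (8). With (11), this proves (13). $\square$

**Lemma 2.** The number $h_k=H_k(c',\theta_k)-H_k(c,\theta_k)$ satisfies
$$-4dtC_k\le h_k\le\delta^Ty^k\le h_k+\frac{2L}\beta|\delta|^Ty^k+\frac{\alpha t}{25}\,\xi^Ty^k+t\theta_k.$$

**Proof.** The first inequality follows from part 3 of Proposition 2, with $\tau=2dt$, and from (8). The second follows from part 4.

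For the third, let $X_p=\delta^Tp/\theta_k$ and $s_p=c^Tp/C_k$. By (11), $|X_p|\le2dr\beta s_p=\alpha s_p/50$.

If $s_p\le2$, then $|X_p|\le\alpha/25$ and $\psi(X_p)\le X_p^2$. Using (11) again,
$$\theta_k\psi(X_p)\le|X_p|\,t\,(Ac^Tp+\xi^Tp)\le2At\beta\,|\delta|^Tp+\frac{\alpha t}{25}\,\xi^Tp.$$

If $s_p>2$, then $\psi(X_p)\le e^{|X_p|}\le e^{s_p-1}$. Also $\pi_k(p)\le e^{-\beta(s_p-1)}$, since $H_k\le C_k$. The sum of $\pi_k(p)\psi(X_p)$ over these routes is therefore at most $Me^{1-\beta}\le e^{-\beta/2}\le t$.

The result follows from part 4 of Proposition 2 and (7). $\square$

By Lemma 2, the numbers
$$\eta_k=(1-\sigma_k)(h_k+4dtC_k)$$
are nonnegative.

**Lemma 3.**
$$V'\le(1-t)V-(1-t)tD+\frac{tQ}3+2At\sum_{k\in I}C_k-\sum_k\eta_k.$$

**Proof.** Since $x'=z-(1-t)w$ and $\delta^Tw=tD$, we have the identity
$$V'-V=t\,c^Tw-(1-t)tD+\sum_k(\delta^Tz^k-h_k)+\sum_k\big[H_k(c',\theta_k)-H_k(c',\theta_k')\big]. \tag{14}$$
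By (8),
$$c^Tw=\sum_k\sigma_k(c^Ty^k-C_k)\le\frac L\beta C-V+2\sum_{k\in I}C_k.$$
By part 2 of Proposition 2 and (13), the last sum in (14) is at most $(L/\beta)(2|\delta|^Tx+tC)$.

For the remaining sum, write
$$\delta^Tz^k-h_k=\sigma_k(\delta^Ty^k-h_k)+(1-\sigma_k)(\delta^Tx^k+4dtC_k)-\eta_k.$$
Lemma 2 and $\sigma_ky^k\le z^k$ bound the first term by
$$\frac{2L}\beta|\delta|^Tz^k+\frac{\alpha t}{25}\,\xi^Tz^k+t\theta_k.$$
The second term vanishes unless $k\in I$. In that case it is at most $(A+4d)tC_k+t\xi^Tx^k$, by (11).

Since $A+4d+2\le2A$, we obtain the asserted inequality with $tQ/3$ replaced by
$$\frac{3L}\beta tC+\frac{2L}\beta(x+z)^T|\delta|+\frac{\alpha t}{25}\,\xi^Tz+t\,\xi^Tx.$$
By (6) and (12), this is at most $(0.012+0.128+0.04+0.125)\,tQ\le tQ/3$. $\square$

The loss $2At\sum_{k\in I}C_k$ is caused by the cap, and it can far exceed the gain $tV$. The next lemma shows that the second part of the merit function pays for it.

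**Lemma 4.** Let $m_k=t\,\xi^T(2x^k+z^k)+\eta_k$, and let $\chi_k$ be $1$ for $k\in I$ and $0$ otherwise. Then
$$C_k'\rho_k'\le(1-t)C_k\rho_k-\frac r8\chi_kC_k+3\beta m_k.$$

**Proof.** We first bound the growth of the logit probabilities. Let $p\in P_k$ satisfy $\pi_k'(p)\ge e^{-4L}$. By (4), (8) and (13),
$$c'^Tp\le H_k'+4L\theta_k'\le2C_k'\le4C_k.$$
By (11), it follows that $c^Tp\le5C_k$ and $-\delta^Tp\le10dtC_k$. Using (4) and part 2 of Proposition 2,
$$\begin{aligned}\theta_k\ln\frac{\pi_k'(p)}{\pi_k(p)}&=H_k'-H_k-\delta^Tp+(\theta_k-\theta_k')\ln\pi_k'(p)\\&\le h_k+10dtC_k+5L|\theta_k'-\theta_k|\\&\le h_k+10dtC_k+|C_k'-C_k|.\end{aligned}$$
Lemma 2, (8) and (11) give
$$h_k\le\sigma_k\delta^Ty^k+\eta_k\le2AtC_k+t\,\xi^Tz^k+\eta_k.$$
Together with (13), this yields $\pi_k'(p)\le e^\gamma\pi_k(p)$, where
$$\gamma=6At\beta+\frac{\beta m_k}{C_k}\le\frac r{12}+\frac{\beta m_k}{C_k}.$$
By (10), the routes with $\pi_k'(p)<e^{-4L}$ contribute at most $x'^k$ to $y'^k$. Hence
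$$y'^k\le e^\gamma y^k+x'^k. \tag{15}$$

We next use the fact that $x^k$ has moved towards $y^k$. Let $\hat R=\max\{R_k,\,r/(2t)\}$. Then $t_k\hat R\ge r/2$, and $1/\hat R\le r/90$ by (7). The function $s\mapsto s/(1-t_k+t_ks)$ is increasing. On every link used by commodity $k$ we therefore have
$$\frac{y_a^k}{x_a'^k}+1\le\frac{\hat R}{1-t+r/2}+1\le\Big(1-0.4r+\frac r{90}\Big)\hat R\le e^{-r/3}\hat R.$$
Since $\gamma\ge0$, (15) gives $R_k'\le e^{\gamma-r/3}\hat R$. Consequently
$$\rho_k'\le(\rho_k-r/4)_++\beta m_k/C_k.$$

By (13), $C_k'\le2C_k$ and $C_k'\le(1+3At)C_k+m_k$. Also $\rho_k\le4L\le\beta$. Thus
$$C_k'\rho_k'\le(1+3At)\,C_k\,(\rho_k-r/4)_++3\beta m_k.$$
If $\rho_k<r/4$, the first term vanishes. Moreover $k\notin I$, because $k\in I$ implies $\rho_k>\ln2$. If $\rho_k\ge r/4$, then by (7) and (10)
$$(1+3At)(\rho_k-r/4)\le(1-t)\rho_k+16AtL-r/4\le(1-t)\rho_k-r/8.$$
The lemma holds in both cases. $\square$

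**Theorem 1.** Let $F$ be $(d,b)$-admissible, let $L$ satisfy (3), and choose the parameters by (5) and (6). Then every update of Algorithm A satisfies $U'\le(1-t/2)U$. The algorithm stops at an $\varepsilon$-equilibrium after at most
$$N=O\Big(\frac{d^3L^3}{\varepsilon^2}\,\min\Big\{b,\ \frac{d^4}{\varepsilon^3}\Big\}\Big) \tag{16}$$
updates. The implied constant is absolute.

**Proof.** Consider one of the first $N$ updates. Add the inequality of Lemma 3 to $\mu$ times the sum over $k$ of the inequalities of Lemma 4. Since $\mu r/8=2At$, the terms in $\sum_{k\in I}C_k$ cancel. Since $3\beta\mu=48\alpha/10^3\le\alpha/20$, (12) gives
$$3\beta\mu\sum_km_k\le\frac t{20}\Big(\frac Q4+Q\Big)+\sum_k\eta_k=\frac{tQ}{16}+\sum_k\eta_k.$$
As $D\ge0$, we obtain
$$U'\le(1-t)U-(1-t)tD+\frac{tQ}2\le(1-t)U+\frac{t\varepsilon C}8.$$
An update is made only when $\varepsilon C<g(x)\le U$. Therefore $U'\le(1-t/2)U$.

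By (8)–(10), the initial value of $U$ is at most $3\bar x^TF(\bar x)$. Suppose that the stopping test fails at all the iterates $0,\dots,N$. At the last of them,
$$\varepsilon\min_{x\in\Phi}x^TF(x)<U\le3e^{-L}\,\bar x^TF(\bar x),$$
which contradicts (3).

Finally, $1/t=10^{11}d^3AL^2/(\alpha^2\varepsilon^2)$, and (5) gives $A/\alpha^2=O(\min\{b,d^4/\varepsilon^3\})$. This proves (16). $\square$

**Remark.** No such bound holds for a method whose iterates are convex combinations of the all-or-nothing loadings it has generated. Take unit demand and $M$ parallel links with costs $1+Mx_a$. A combination of fewer than $M$ such loadings leaves an empty link, of cost $1$, while the average cost is at least $2$. Its relative gap is at least $1/2$.

## 5. Lower bounds

We now consider arbitrary methods, possibly randomized, that know the network and obtain information on the costs only by evaluation. One evaluation returns $F(x)$ and $J(x)$ at a chosen point $x\in\mathbb R^n_+$, which need not be feasible. A method *fails* if its output is not an $\varepsilon$-equilibrium.

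The proof uses the device of hiding information along a chain (Nemirovsky and Yudin [13]). The second instance adapts a chain with flat gates, of the type used in [16], to nondecreasing costs.

**Theorem 2.** In each of the following settings, every method with the stated budget fails with probability at least $2/3$ on some $(2,2)$-admissible cost mapping.

1. For an integer $T\ge2$ and $\ell=\lceil\log_2(48T^6)\rceil$: one commodity on a certain acyclic network with $O(T^7)$ links and $M=2^T$ routes, $\kappa=O(T^3)$, $\varepsilon=1/2$, and fewer than $T/\ell-1$ evaluations.
2. For an integer $K\ge1$: $K$ commodities, each with its own $M=90K^3$ parallel links, $\kappa\le5/3$, $\varepsilon=1/(15K)$, and fewer than $K$ evaluations.

Thus $\Omega(\ln M/\ln\ln M)$ evaluations can be necessary at fixed accuracy, and $\Omega(1/\varepsilon)$ can be necessary when $L=O(\ln(1/\varepsilon))$.

**Proof.** In each part we define a random mapping $F$ and truncations $F^{(1)},F^{(2)},\dots$. By averaging, it suffices to treat deterministic methods, and we may assume that the output is feasible.

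Consider the *auxiliary run*, in which the $m$th evaluation is answered with $F^{(m)}$. Count the output as a final query. If $F$ and $F^{(m)}$ have the same value and Jacobian at the $m$th query for every $m$, then the auxiliary run is also the true run.

*Part 1.* The network has $T$ layers of nodes, each indexed by $\{0,1\}^\ell$, followed by the destination. Two links, labelled $0$ and $1$, leave each node. The index of the head of a link is obtained by dropping the first bit of the index of its tail and appending the label. The links leaving the last layer end at the destination. A unit demand starts at node $(0,\dots,0)$ of the first layer. Routes then correspond to words of $T$ bits.

Choose a hidden route uniformly at random. Let $\nu_j$ be the tail of its $j$th link, and let $a_j$ be the other link leaving $\nu_j$. Set
$$\omega=8T^3,\qquad\tau=\frac1{2\omega T},\qquad s=\frac1T\sum_ax_a,\qquad q_j=(x_{a_j}-\tau s)_+,$$
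and let $F$ be the gradient of $(Ts^3+\omega\sum_jq_j^3)/3$. Every link has cost $c_0=s^2-(\omega\tau/T)\sum_jq_j^2$, with the additional term $\omega q_j^2$ on link $a_j$.

On $\mathbb R^n_+$ we have $\sum_jq_j\le Ts$, so $s^2/2\le c_0\le s^2$. The Jacobian there is symmetric and positive semidefinite, and its entries are at least
$$\frac{2s}T-\frac{4\omega\tau}T\sum_jq_j\ge0.$$
Homogeneity gives $J(x)x=2F(x)$. Since $s=1$ on $\Phi$, the mapping is $(2,2)$-admissible. Its total cost lies between $T/2$ and $T+\omega T$, so $\kappa=O(T^3)$.

Let $F^{(m)}$ retain only the terms with $j\le m\ell$. The $m$th auxiliary query then depends only on the first $(m-1)\ell$ hidden bits. Call a node *loaded* by a query if the flow leaving it exceeds $\tau s$. A query loads at most $T/\tau$ nodes.

For $j>m\ell$, the node $\nu_j$ is uniform in its layer and independent of the $m$th query. There are at most $T$ queries. The probability that, for some $m$, the $m$th query loads such a node is therefore at most $T^2/(\tau2^\ell)\le1/3$. Outside this event the two runs coincide, and the output $x$ does not load $\nu_T$.

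In that case, in any route decomposition of $x$, the hidden route carries at most $\tau$. Every other route uses some link $a_j$. Hence $\sum_jq_j\ge1-\tau-T\tau>1/2$, and
$$\Gamma:=\omega\sum_jq_j^2x_{a_j}\ge\omega\sum_jq_j^3>\frac\omega{8T^2}=T.$$
The total cost is $Tc_0+\Gamma$, while the hidden route costs $Tc_0\le T$. The relative gap therefore exceeds $1/2$.

*Part 2.* Each commodity has unit demand. Let $x_{ki}$ be the flow on the $i$th link of commodity $k$. Choose hidden indices $i_1,\dots,i_K$ independently and uniformly, and set
$$\tau=\frac1{30K},\qquad s_k=\sum_ix_{ki},\qquad u_k=x_{ki_k},\qquad s_0=u_0=1.$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=(1-\tau)\min\{1,u_+/\tau\}$. Then $\varphi$ vanishes on $(-\infty,0]$, and $u-2\tau\le\varphi(u)\le1$ for $u\le1$. Let
$$F_{ki}(x)=1+2s_k+s_{k-1}+x_{ki}-\mathbf 1_{\{i=i_k\}}\,\varphi(u_{k-1}-\tau s_{k-1}).$$

On $\Phi$ all costs lie in $[3,5]$. The Jacobian is entrywise nonnegative, and all components of $J(x)x$ and $J(x)^Tx$ are at most $5$. To check monotonicity, let a vector $v$ have commodity sums $S_k$ and hidden components $v_k$, with $S_0=v_0=0$. Then
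$$\begin{aligned}v^TJv&\ge\sum_k\big(2S_k^2+S_kS_{k-1}+v_k^2-(1-\tau)|v_kv_{k-1}|-\tau|v_kS_{k-1}|\big)\\&\ge\sum_k\big(S_k^2+\tau v_k^2-\tau|v_kS_{k-1}|\big)\ge0.\end{aligned}$$
Thus $F$ is $(2,2)$-admissible and $\kappa\le5/3$.

Let $F^{(m)}$ omit the terms in $\varphi$ for $k>m$. The $m$th auxiliary query depends only on $i_1,\dots,i_{m-1}$. For each $j\ge m$, it therefore has $u_j>\tau s_j$ with probability at most $1/(\tau M)$. With probability at least $1-K^2/(\tau M)=2/3$, none of these events occurs. The two runs then coincide, and the output has $u_K\le\tau$.

Compare the output with the flow that uses only the hidden links:
$$g(x)\ge\sum_k(1-u_k)(u_{k-1}-u_k-3\tau)\ge\frac12(1-u_K)^2-3\tau K>\frac13.$$
Here we used $2(1-u_k)(u_{k-1}-u_k)\ge(1-u_k)^2-(1-u_{k-1})^2$. The total cost is at most $5K$, so the relative gap exceeds $1/(15K)$. $\square$

## 6. Application to large traffic networks

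Suppose that the link costs are polynomials of degree at most $d$, with nonnegative coefficients and positive constant terms. If their Jacobian is positive semidefinite on $\Phi$, they are $(d,\infty)$-admissible. If in addition $J_{aj}\le\lambda J_{ja}$ for all pairs of links and some $\lambda\ge1$, one may take $b=\lambda d$. A valid value of $L$ is obtained by replacing the denominator of $\kappa$ with the least total free-flow cost.

As an example, let each link $a$ have an opposite link $\tilde a$ with the same free-flow time $f_a$ and capacity $u_a$, and let
$$F_a(x)=f_a\Big[1+\Big(\frac{x_a+x_{\tilde a}/2}{u_a}\Big)^4\Big].$$
The Jacobian consists of blocks
$$\begin{pmatrix}\lambda_1&\lambda_1/2\\ \lambda_2/2&\lambda_2\end{pmatrix},\qquad 0\le\lambda_1\le8\lambda_2,\quad 0\le\lambda_2\le8\lambda_1.$$
These are in general asymmetric, and they are positive semidefinite because $(\lambda_1+\lambda_2)^2\le16\lambda_1\lambda_2$. The costs are thus $(4,32)$-admissible. Theorem 1 gives $O(L^3/\varepsilon^2)$ iterations, with the same constant for all networks, demands and capacities.

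We count arithmetic operations and exponentials at unit cost. Steps 2–4 decompose by commodity, and the work per iteration depends on how the routes are given.

1. *Listed routes.* Let $S$ be the total length of the lists of routes and of cost monomials. An iteration takes $O(S)$ operations and parallel time $O(\log S)$. For admissible polynomial costs, an $\varepsilon$-equilibrium is therefore found with $S\cdot\operatorname{poly}(d,L,1/\varepsilon)$ operations, in parallel time $\operatorname{poly}(d,L,1/\varepsilon)\log S$.

2. *All paths of an acyclic subnetwork.* The two passes of Dial's method [4] compute $y^k$ in $O(n)$ operations. With zero costs they compute $\bar x^k$. Apart from the cost evaluation, an iteration takes $O(Kn)$ operations, and only link flows are stored. If routes have at most $\nu$ links, then $\ln M\le\nu\ln(n+1)$.

3. *All walks with at most $\nu$ links in a general network.* The same passes on the layered network take $O(K\nu n)$ operations, with the same bound on $\ln M$. When $\nu$ is the number of nodes, $g$ is the ordinary shortest-path gap. Admissibility is then required on the set of flows generated by these walks.

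When routes are long, $\ln M$ can be polynomial in the size of the network. Part 1 of Theorem 2 shows that evaluation methods cannot avoid this in general. The exact exponents remain open. In particular, for fixed $d$ and $b$, we have not closed the gap between the lower bound $\varepsilon^{-1}$ and the upper bound $\varepsilon^{-2}$.
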